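# Polynomial-Time Simulation of the Dirichlet Posterior under Regular Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ i.i.d. lifetimes with distribution $F$, each known only to lie between two inspection times, and a Dirichlet process prior on $F$. The posterior has no known product form, and its density is in general not log-concave. We prove that it can be simulated in polynomial time when the data come from a regular model. In this model the true distribution has a smooth positive density on a bounded interval, which the prior guess also covers with a density bounded below. The inspection times are smoothly distributed over that interval, and two inspections of one subject are never arbitrarily close. We construct an explicit law under which $F$ is a Markov process, and show that the density of the posterior with respect to it is at most $\exp(O_P(\sqrt{\log n}))$ with high posterior probability. Resampling from a version of this law takes $O(n^3\log n)$ operations on real numbers. With probability tending to one, the output is within total variation distance $n^{-c}$ of the posterior, for some $c>0$. Any polynomial accuracy is reached in polynomial time.

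AMS classification: primary 62N02; secondary 62F15, 62G05, 65C05.

Key words: Bayesian nonparametrics, Dirichlet process, interval censoring, simulation of trajectories, computational complexity.

## 1 Introduction

The Dirichlet prior of Ferguson (1973) is conjugate for exactly observed lifetimes. Under right censoring conjugacy is lost, but the posterior remains explicit (Susarla and Van Ryzin (1976)). Florens and Rolin (2001) wrote it as a combination of independent Dirichlet processes, with weights that are products of independent Beta variables. Whole trajectories, and hence all functionals, can then be simulated with a controlled error. Related constructions are given by Garibaldi and Viarengo (2012) and Arfè and Muliere (2021).

These results depend on the censoring sets being nested. In many studies a subject is examined a few times, and one only learns between which two examinations the event occurred. The observed intervals then overlap without being nested, and the likelihood couples the values of $F$ at pairs of distant times. The posterior is determined by the masses of about $n$ cells. Most of these have Dirichlet parameters far below one, so the density is in general not log-concave.

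Zhou (2004) gave a formula for the posterior mean in this situation. Simulation is usually done by data augmentation, following Doss (1994); see Calle and Gómez (2001) and, for a related mixture model, Jongbloed, van der Meulen and Pang (2019). Doss's sampler converges for each fixed data set, but Florens and Rolin point out that the error of such schemes is hard to control. We know of no earlier method, for intervals with two random endpoints, whose running time has been shown to be polynomial in $n$.

The objective of this paper is to give such a method. The guarantee is in total variation, so it covers all functionals of $F$ at once. It holds with high probability for data from a smooth model with separated inspection times (H1 to H4 below). It is not a worst-case statement.

We replace each two-sided interval by two factors, each involving $F$ at one endpoint and a maximum likelihood estimate at the other. This gives a Markov law. The discarded interaction is a sum of order $n$ terms, and the usual contraction rate only bounds it by about $n^{1/3}$. We show that it is in fact $O(\sqrt{\log n})$. The reason is that its mean depends, to leading order, only on smooth averages of $F$. These concentrate at rate $n^{-1/2}$ under both the posterior and the Markov law.

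Several ingredients come from earlier work. Neglecting the interaction between endpoints is the "working hypothesis" of Groeneboom and Wellner (1992) for the local behaviour of the maximum likelihood estimator, proved for separated inspections by Groeneboom (1996). The integral equation in Appendix A.3 is that of Geskus and Groeneboom (1996, 1997). The contraction argument follows van de Geer (1993) and Ghosal, Ghosh and van der Vaart (2000). Shifting a posterior along a submodel to control a functional is used by Castillo and Rousseau (2015). Polynomial guarantees that hold with high probability under the law of the data were obtained in other models by Belloni and Chernozhukov (2009) and Nickl and Wang (2024). They rest on approximate normality or local log-concavity, neither of which is used here.

Section 2 specifies the model and Section 3 gives the Markov representation. Section 4 contains the algorithm and its guarantee. Section 5 gives examples and the limits of the result. The main proofs are in the Appendix.

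## 2 Model Specification

Subject $i$, $1\le i\le n$, has a lifetime $T_i$ and a finite nonempty set $C_i$ of inspection times. These times cut $[0,\infty)$ into intervals, and we observe the interval $I_i=(L_i,R_i]$ that contains $T_i$. We put $L_i=-\infty$ for the first interval and $R_i=+\infty$ for the last, and call these two *one-sided*. The others are *two-sided*. We identify a probability $F$ with its distribution function, with $F(-\infty)=0$ and $F(+\infty)=1$.

The sampling assumptions concern a fixed distribution $F_*$ and constants $\tau,\eta>0$.

- **H1.** The pairs $(T_i,C_i)$ are i.i.d., $T_i\sim F_*$, and $T_i$ is independent of $C_i$. The set $C_i$ lies in $(0,\tau)$, and its points are at least $\eta$ apart.
- **H2.** $F_*(0)=0$, $F_*(\tau)=1$, and $F_*$ is $C^2$ on $[0,\tau]$ with derivative $f_*>0$.
- **H3.** The first and last inspection times have densities $g_0,g_1\in C^2[0,\tau]$, with $g_0+g_1>0$, $g_0(0)>0$ and $g_1(\tau)>0$. The pairs of consecutive inspection times have an intensity $g_2(u,v)$ on $[0,\tau]^2$ whose derivatives $\partial_u^a\partial_v^{a'}g_2$, $0\le a,a'\le2$, are continuous.

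Apart from the degree of smoothness and the free number of inspections, this is the setting of Geskus and Groeneboom. For the prior we assume

- **H4.** $F\sim\mathcal D=\mathcal Di(n_0F_0)$, where $F_0((s,t])\ge c_0(t-s)$ for $0\le s<t\le\tau$ and some $c_0>0$.

The law of the inspections is taken to be a priori independent of $F$. It then drops out, and the posterior is
$$\Pi(dF)\propto e^{\ell(F)}\,\mathcal D(dF),\qquad \ell(F)=\sum_{i}\log F(I_i).\tag{2.1}$$

Let $t_1<\dots<t_m$ be the distinct finite endpoints, so that $m\le 2n$. Let $B_1,\dots,B_{m+1}$ be the cells they generate, and put $\alpha_j=n_0F_0(B_j)$. As in Florens and Rolin, we write
$$F=\sum_jp_jF^j,\qquad p_j=F(B_j),\qquad F^j=F(\cdot\mid B_j).\tag{2.2}$$
Under the prior, the $F^j$ are independent Dirichlet processes, independent of $p$. This remains true, with the same laws, after any reweighting by a function of $p$. So only $p$ needs a new method. The $F^j$ are drawn by stick-breaking (Sethuraman (1994)).

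Let $g$ be the expected counting measure of the intervals generated by $C_i$. It has densities $g_0$, $g_1$ and $g_2$ on the three kinds of intervals, and the law of an observation is $P(dI)=F_*(I)\,g(dI)$. Since the intervals of one subject form a partition,
$$\int\mu(I)\,g(dI)=0\quad\text{for every signed measure $\mu$ of total mass zero.}\tag{2.3}$$

Put $\delta_F=F-F_*$, with $\delta_F(\pm\infty)=0$ and $\delta_F(I)=F(I)-F_*(I)$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,\tau]$, and $\|\cdot\|_\infty$ to the supremum over $[0,\tau]$. We use a Hellinger distance and a weak norm:
$$d(F)^2=\big\|\sqrt F-\sqrt{F_*}\big\|^2+\big\|\sqrt{1-F}-\sqrt{1-F_*}\big\|^2,\qquad
\|\delta\|_*=\sup_{\|\psi\|_{C^2[0,\tau]}\le1}|\langle\psi,\delta\rangle|.$$

Throughout, $c$ and $C$ are positive constants that depend only on the model, the prior and the point $t_0$ chosen below. The symbol $\xi_n$ denotes a function of the data that is bounded in probability. All three may change from line to line.

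**Lemma 2.1** *Under H1 to H3, every $F$ satisfies $\|\delta_F\|\le2d(F)$, $\|\delta_F\|_\infty\le C\|\delta_F\|^{2/3}$ and*
$$c\,d(F)^2\le\int_{\text{one-sided}}\Big(\sqrt{F(I)}-\sqrt{F_*(I)}\Big)^2g(dI)\le C\,d(F)^2 .$$

*Proof.* The first bound follows by factoring a difference of squares.

Let $A=\max f_*$. If $\delta_F(t)=y>0$, then $F_*(t)\le1-y$. Hence $[t,t+y/(2A)]\subset[0,\tau]$, and $\delta_F\ge y/2$ on this interval. Negative values are symmetric. This gives the second bound.

Near $0$, the second integrand in $d(F)^2$ is bounded by a multiple of the first, and $g_0\ge c$. The situation near $\tau$ is symmetric. Elsewhere both integrands are comparable to $\delta_F^2$, and $g_0+g_1\ge c$. ∎

## 3 A Markov Representation of the Posterior

Fix any $t_0\in(0,\tau)$. Let $\mathcal N$ be the family of intervals $(-\infty,r]$ with $r\le t_0$ and $(l,\infty)$ with $l\ge t_0$. It consists of two nested chains that are disjoint from each other. Let $\mathcal R$ be the family of all other intervals that can be observed. We write $i\in\mathcal N$ for $I_i\in\mathcal N$, and similarly for $\mathcal R$. By H1 and H2,
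$$b=\inf_{I\in\mathcal R}F_*(I)>0 .$$

Let $\hat F$ be any distribution with $\ell(\hat F)\ge\sup\ell-1$. Let $\varphi(x)=\log x$ for $x\ge1/2$, extended to $x<1/2$ by its Taylor polynomial of order two at $1/2$. Then $\varphi\ge\log$ on $(0,\infty)$, and on any bounded interval $\varphi''$ lies between two negative constants. For $I=(L,R]$ put
$$\lambda_{F,G}(I)=\varphi\Big(\frac{F(R)-G(L)}{G(I)}\Big)+\varphi\Big(\frac{G(R)-F(L)}{G(I)}\Big),\qquad
\Lambda(F)=\sum_{i\in\mathcal R}\lambda_{F,\hat F}(I_i).\tag{3.1}$$
Define
$$Q(dF)\propto e^{\ell_Q(F)}\,\mathcal D(dF),\qquad \ell_Q(F)=\sum_{i\in\mathcal N}\log F(I_i)+\Lambda(F).\tag{3.2}$$

Each term of $\ell_Q$ involves $F$ at a single time. The sequence $F(t_1),\dots,F(t_m)$ is a Markov chain under the prior, so it remains one under $Q$. The posterior is recovered exactly by
$$\frac{d\Pi}{dQ}=\frac{e^{W}}{\int e^W\,dQ},\qquad W(F)=\sum_{i\in\mathcal R}\log\frac{F(I_i)}{\hat F(I_i)}-\Lambda(F).\tag{3.3}$$

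Let $\varepsilon_n=(\log n/n)^{1/3}$ and $\mathcal B=\{F:d(F)\le C_1\varepsilon_n\}$, where $C_1$ is a sufficiently large constant. Our first result says that the correction (3.3) is smaller than every power of $n$.

**Theorem 3.1** *Under H1 to H4 there is $\kappa\in(0,1]$ such that, with probability tending to one,*
$$\Pi(\mathcal B^c)\le e^{-n^{1/3}}\qquad\text{and}\qquad\int_{\mathcal B}\Big(\frac{d\Pi}{dQ}\Big)^{\kappa}d\Pi\le\exp\big(\xi_n\sqrt{\log n}\big).$$

The theorem rests on two propositions. The first gives two rates of concentration. In particular, smooth averages of $F$ have posterior error of order $n^{-1/2}$.

**Proposition 3.2** *Under H1 to H4 the following hold with probability tending to one.*

*(i) $\hat F\in\mathcal B$, and both $\Pi(\mathcal B^c)$ and $Q(\mathcal B^c)$ are at most $e^{-n^{1/3}}$.*

*(ii) $n\|\delta_{\hat F}\|_*^2\le\xi_n$, and*
$$\int_{\mathcal B}e^{cn\|\delta_F\|_*^2}\,d\Pi\le\xi_n,\qquad\int_{\mathcal B}e^{cn\|\delta_F\|_*^2}\,dQ\le\xi_n .$$

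The second shows that the interaction is controlled by the weak norm.

**Proposition 3.3** *Under H1 to H4, with probability tending to one, all $F\in\mathcal B$ satisfy*
$$|W(F)|\le Cn\|\delta_F\|_*^2+\xi_n\sqrt{\log n}.$$

The proofs are in Appendices A.2 to A.4.

*Proof of Theorem 3.1.* By Proposition 3.2 and Markov's inequality, the set $\mathcal B\cap\{n\|\delta_F\|_*^2\le\xi_n\}$ has $Q$-probability at least $1/2$ for a suitable $\xi_n$. Proposition 3.3 then gives $\int e^WdQ\ge\exp(-\xi_n\sqrt{\log n})$. Hence, on $\mathcal B$,
$$\frac{d\Pi}{dQ}\le\exp\big(Cn\|\delta_F\|_*^2+\xi_n\sqrt{\log n}\big).$$
Choose $\kappa\le1$ so that $\kappa C$ does not exceed the constant $c$ of Proposition 3.2(ii), and integrate. ∎

## 4 Implementation of the simulation

The Markov chain of Section 3 has a continuous state space. We make it finite by adding auxiliary data.

Given $F$, draw $N=n^2$ further lifetimes from $F$. Let $k_j$ be their number in $B_j$, let $\nu_j=k_1+\dots+k_j$, and let $\tilde F$ be their empirical distribution, so that $\tilde F(t_j)=\nu_j/N$. On the pairs $(F,k)$ define
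$$\tilde\Pi(dF,k)=\Pi(dF)\,\mathrm{Mult}(k\mid N,p),$$
$$\tilde Q(dF,k)\propto\mathcal D(dF)\,\mathrm{Mult}(k\mid N,p)\,e^{\Lambda(\tilde F)}\prod_{i\in\mathcal N}F(I_i).\tag{4.1}$$
The $F$-marginal of $\tilde\Pi$ is $\Pi$, and $d\tilde\Pi/d\tilde Q$ is proportional to
$$w=e^{-\Lambda(\tilde F)}\prod_{i\in\mathcal R}F(I_i).\tag{4.2}$$

Order the observed intervals in each chain of $\mathcal N$ by increasing size, breaking ties arbitrarily. Let $\rho_i$ be the number of predecessors of $I_i$ in its chain. Write $\alpha(I)$ and $k(I)$ for the sums of $\alpha_j$ and $k_j$ over the cells in $I$.

In the Pólya urn, draw the auxiliary lifetimes first, and then those of $\mathcal N$ in the above order. Every earlier set of $\mathcal N$ is contained in $I_i$ or disjoint from it. So the total urn weight of $I_i$ at its turn is $\alpha(I_i)+k(I_i)+\rho_i$, whatever the earlier draws were. It follows that
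$$\tilde Q(k)\propto e^{\Lambda(\tilde F)}\prod_{i\in\mathcal N}\big(\alpha(I_i)+k(I_i)+\rho_i\big)\prod_{j}c_j(k_j),\qquad c_j(k)=\frac{\Gamma(\alpha_j+k)}{\Gamma(\alpha_j)\,k!}.$$
Collect the factors that involve $\nu_j$ alone into a function $u_j$, with $u_{m+1}=1$. Then
$$\tilde Q(k)\propto\prod_{j=1}^{m+1}c_j(\nu_j-\nu_{j-1})\,u_j(\nu_j),\qquad \nu_0=0,\quad \nu_{m+1}=N.\tag{4.3}$$

The algorithm has five steps.

1. **Pilot estimate.** Starting from equal cell masses, run $\lceil n\log(m+1)\rceil$ iterations of the self-consistency algorithm of Turnbull (1976). Call the result $\hat F$.

2. **Backward recursion.** Put $V_{m+1}(\nu)=\mathbb 1_{\{\nu=N\}}$ and compute
$$V_{j-1}(\nu)=\sum_{k=0}^{N-\nu}c_j(k)\,u_j(\nu+k)\,V_j(\nu+k),\qquad 0\le\nu\le N .$$

3. **Generation of the counts.** For $j=1,\dots,m+1$, draw $k_j=k$ with probability
$$c_j(k)\,u_j(\nu_{j-1}+k)\,V_j(\nu_{j-1}+k)\,/\,V_{j-1}(\nu_{j-1}).$$

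4. **Generation of the masses.** Start from the weights $\alpha_j+k_j$. For each $i\in\mathcal N$ in the above order, draw a cell of $I_i$ in proportion to the current weights and add one to its weight. Draw $p$ from the Dirichlet distribution with the final weights.

5. **Resampling.** Repeat steps 3 and 4 independently $M$ times. Select one of the results with probability proportional to $w$, and complete it to a trajectory by (2.2).

Steps 3 and 4 produce an exact draw from $\tilde Q$. Given $k$, step 4 simulates the nested-censoring posterior of Florens and Rolin on each side of $t_0$. Step 5 is the resampling scheme of Rubin (1987).

Let $\Pi_M$ be the law of the output given the data. We count the work needed to produce $p$. Real arithmetic, elementary functions, evaluations of $F_0$, and uniform and gamma variates each have unit cost. The main result of the paper is the following.

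**Theorem 4.1** *The algorithm uses $O(n^3\log n+Mn^2)$ operations. Under H1 to H4 there is $\kappa>0$ such that, with probability tending to one, simultaneously for all $M\ge1$,*
$$\sup_A|\Pi_M(A)-\Pi(A)|\le\exp\big(\xi_n\sqrt{\log n}\big)\,M^{-\kappa}+e^{-n^{1/3}}.\tag{4.4}$$

The proof is in Appendix A.5. Under the same assumptions, each of the following holds with probability tending to one.

- With $M=n$, the cost is $O(n^3\log n)$ and the error is at most $n^{-\kappa/2}$.
- For any $a>0$, taking $M=\lceil n^{(a+1)/\kappa}\rceil$ gives error at most $n^{-a}$.
- The error tends to zero already for $M=\lceil\exp((\log n)^{2/3})\rceil$. After steps 1 and 2, each further independent draw then costs $n^{2+o(1)}$.

The algorithm uses only the data, the prior and the choice of $t_0$. For any data set with endpoints in $(0,\tau)$ it converges to $\Pi$ as $M\to\infty$. Assumptions H1 to H3 are needed only for the speed.

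## 5 Examples and scope

*Two inspections.* Let each subject be examined at times $(U,V)$ with density proportional to $(v-u-\eta)_+^5$ on $[0,\tau]^2$, where $\eta<\tau/2$. Then $g_0$ and $g_1$ are proportional to $(\tau-\eta-u)_+^6$ and $(v-\eta)_+^6$, and H3 holds. No lifetime is observed exactly, and a positive fraction of the intervals are two-sided.

*A closing examination.* Suppose that $F_*(\tau)<1$ and $F_0(\tau)<1$, and that every subject is also examined at time $\tau$. If $n'$ subjects fail by $\tau$, the likelihood is
$$F(\tau)^{n'}(1-F(\tau))^{n-n'}\prod_{i:\,T_i\le\tau}F(I_i\mid[0,\tau]).$$
So $F(\tau)$ has a Beta posterior, independent of the conditional law on $[0,\tau]$. Theorem 4.1 applies to that conditional law, provided the other inspections satisfy H1 and H3 and $F_*(\cdot\mid[0,\tau])$ satisfies H2. An interval $(l,\tau]$ is then treated as one-sided.

*What is not covered.* We do not treat inspections that can be arbitrarily close, nonsmooth $F_*$, or follow-up that ends before the support of $F_*$ without a closing examination. The output is approximate, with the error (4.4). We have not evaluated $\kappa$ or studied rounding errors, and we report no numerical experiments.

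## Appendix

### A.1 Empirical process tools

Let $P_n$ be the empirical law of the $I_i$. Outer expectations are understood where necessary. We use the following results from van der Vaart and Wellner (1996).

**(T1)** (Theorem 2.7.5.) Monotone functions with values in $[0,1]$ have bracketing entropy at most $C/\rho$ at scale $\rho$, in $L^2$ of any probability measure.

**(T2)** (Lemmas 3.4.2 and 3.4.3.) Suppose that all functions in a class satisfy $Pf^2<\sigma^2$ and $|f|\le A$. Put $J=\int_0^\sigma(1+\log N_{[\,]}(\rho))^{1/2}d\rho$, with brackets measured in $L^2(P)$. Then
$$E\sup_f\sqrt n\,|(P_n-P)f|\le CJ\Big(1+\frac{AJ}{\sigma^2\sqrt n}\Big).$$
The same bound holds with $A=1$, without boundedness, if functions and brackets are measured by $\|f\|_B^2=2P(e^{|f|}-1-|f|)$.

For uniformly bounded classes, $\|\cdot\|_B$ and the $L^2(P)$ norm are equivalent. The finite endpoints have bounded densities under $P$. Hence a uniformly Lipschitz function of the values of finitely many distribution functions at $L$ and $R$, and of a bounded scalar parameter, generates a class with entropy $C/\rho$.

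Put $\mathcal C=\{F:\|\delta_F\|_\infty\le b/8\}$. By Lemma 2.1, $\mathcal B\subset\mathcal C$ for large $n$. If $F,G\in\mathcal C$ and $I\in\mathcal R$, both arguments of $\varphi$ in (3.1) are at least $3/5$, so that $\varphi=\log$ there. If $\hat F\in\mathcal C$, then for all $F$ and $F'$,
$$|\Lambda(F)-\Lambda(F')|\le Cn\max_j|F(t_j)-F'(t_j)|.\tag{A.1}$$

### A.2 Proof of Proposition 3.2(i)

For arbitrary $F$ and $G\in\mathcal C$, put $x=F(I)/F_*(I)$ and
$$f^1_F=\mathbb 1_{\mathcal N}\log\frac{1+x}2,\qquad f^2_F=\mathbb 1_{\mathcal R}\,\varphi(x),\qquad f^3_{F,G}=\mathbb 1_{\mathcal R}\,(\lambda_{F,G}-\lambda_{F_*,G}).$$

*Step 1: a uniform bound.* The last two classes are bounded and Lipschitz in the sense of A.1, and their members have norm at most $Cd(F)$.

For the first class, let $x'\ge x\ge0$ and $z=\log\frac{1+x'}{1+x}$. Then
$$e^z-1-z\le2(e^{z/2}-1)^2\le2(\sqrt{x'}-\sqrt x)^2 .$$
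So $\|f_F^1\|_B\le Cd(F)$. Moreover, brackets for the monotone functions $\sqrt F$ and $\sqrt{1-F}$ give brackets of comparable size for $f^1_F$.

By (T1) and (T2), for each of the three classes and for $\varepsilon_n\le\sigma\le C$,
$$E\sup_{d(F)\le\sigma}|(P_n-P)f|\le C\Big(\sqrt{\sigma/n}+\frac1{n\sigma}\Big)\le\frac{C\sigma^2}{\sqrt{n\sigma^3}} .$$
Summing over the shells $\sigma=2^k\varepsilon_n$ and using $n\varepsilon_n^3=\log n$, we obtain
$$\sup_{F,G}\frac{|(P_n-P)f|}{d(F)^2+\varepsilon_n^2}\longrightarrow0\quad\text{in probability.}\tag{A.2}$$

*Step 2: upper bounds.* We have
$$\log x\le2\log\frac{1+x}2\le x-1-c(\sqrt x-1)^2\qquad(x\ge0),$$
and $\varphi(x)\le x-1-c(\sqrt x-1)^2$ for $0\le x\le1/b$. By (2.3) and Lemma 2.1, $P(2f^1_F+f^2_F)\le-c\,d(F)^2$. With (A.2), it follows that with probability tending to one,
$$\ell(F)-\ell(F_*)\le-cn\,d(F)^2+Cn\varepsilon_n^2\qquad\text{for all }F.\tag{A.3}$$
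Since $\ell(\hat F)\ge\ell(F_*)-1$, this gives $d(\hat F)\le C\varepsilon_n$.

Now expand $\lambda_{F,G}$ in $\delta=\delta_F$ about $F_*$. On $\mathcal R$,
$$F_*(I)f^3_{F,G}=\delta(I)+O\big(|\delta(R)\delta_G(L)|+|\delta(L)\delta_G(R)|\big)-\theta\,\big(\delta(L)^2+\delta(R)^2\big),\tag{A.4}$$
where $c\le\theta\le C$. Therefore
$$P(2f_F^1+f^3_{F,G})\le-c\,d(F)^2+C\|\delta_F\|\,\|\delta_G\|.$$
Take $G=\hat F$, which is allowed because (A.2) is uniform in $G$. We conclude that (A.3) also holds for $\ell_Q$.

*Step 3: lower bounds.* Round $\arcsin\sqrt{F_*(t)}$, $0<t<\tau$, towards $\pi/4$ on a grid of mesh $\pi/(4\lceil1/\varepsilon_n\rceil)$. Let $F^\circ$ be the right-continuous distribution function given by the squared sine of the result. It has $O(1/\varepsilon_n)$ atoms, which lie in $[0,\tau]$ and are at least $c\varepsilon_n^2$ apart. It satisfies
$$d(F^\circ)+\|\delta_{F^\circ}\|_\infty\le C\varepsilon_n,\qquad F^\circ(I)\ge\max\{F_*(I)/2,\;c\varepsilon_n^2\}$$
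for every interval $I$ that can be observed, once $n$ is large.

For $x\ge1/2$, both $x-1-\log x$ and $(\log x)^2$ are at most $C(\sqrt x-1)^2$. By Chebyshev's inequality, with probability tending to one,
$$\sum_{i\in\mathcal N}\log\frac{F^\circ(I_i)}{F_*(I_i)}\ge n\int_{\mathcal N}\delta_{F^\circ}(I)\,g(dI)-Cn\varepsilon_n^2 .$$
By (A.2), (A.4) and Taylor's formula, the terms in $\mathcal R$ satisfy the same inequality with $\int_{\mathcal R}$, for both $\ell$ and $\ell_Q$. Adding and using (2.3), we find that $\ell(F^\circ)-\ell(F_*)$ and $\ell_Q(F^\circ)-\ell_Q(F_*)$ are at least $-Cn\varepsilon_n^2$.

Enclose each atom of $F^\circ$ in an interval of length $n^{-2}$ inside $[0,\tau]$. With probability tending to one, no observed endpoint falls in these intervals. Together with their complement they form a partition whose Dirichlet parameters lie in $[cn^{-2},n_0]$.

A gamma variable with such a parameter falls within $n^{-4}$ of any prescribed point of $[0,1]$ with probability at least $n^{-C}$. Represent the Dirichlet vector by normalized independent gamma variables. Then
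$$\mathcal D\Big(\max_j|F(t_j)-F^\circ(t_j)|\le Cn^{-3}\Big)\ge e^{-C\log n/\varepsilon_n}=e^{-Cn\varepsilon_n^2}.$$
On this set, $\ell$ and $\ell_Q$ are within $1$ of their values at $F^\circ$. Hence
$$\int e^{\ell(F)-\ell(F_*)}\,\mathcal D(dF)\ge e^{-Cn\varepsilon_n^2},$$
and likewise for $\ell_Q$. Combined with (A.3), this gives $\Pi(\mathcal B^c),\,Q(\mathcal B^c)\le e^{-n\varepsilon_n^2}$ when $C_1$ is large enough. ∎

### A.3 Proof of Proposition 3.2(ii)

For $t\in(0,\tau)$, consider the path $F_z(du)\propto\exp(z\mathbb 1_{\{u\le t\}})F(du)$. The derivative of $F_z(u)$ at $z=0$ is
$$\Gamma^F_t(u)=F(u\wedge t)-F(u)F(t).$$
Write $\Gamma_t=\Gamma_t^{F_*}$ and $\Gamma^F_t(I)=\Gamma^F_t(R)-\Gamma^F_t(L)$. For $F,G\in\mathcal C$, define
$$s_{F,G,t}(I)=\begin{cases}F([0,t]\mid I)-F(t),&I\text{ one-sided},\\[4pt]\dfrac{\Gamma^F_t(R)}{F(R)-G(L)}-\dfrac{\Gamma^F_t(L)}{G(R)-F(L)},&I\text{ two-sided}.\end{cases}$$
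If $F(I)=0$, the conditional probability is taken to be $1$ when $L=-\infty$ and $0$ when $R=+\infty$.

Let $S_F(t)$ and $S^Q_F(t)$ be the derivatives of $\ell(F_z)$ and $\ell_Q(F_z)$ at $z=0$. For $F,\hat F\in\mathcal C$ with $\ell(F)>-\infty$,
$$S_F(t)=nP_ns_{F,F,t},\qquad S^Q_F(t)=nP_ns_{F,\hat F,t}.$$

*Step 1: the scores are of order $\sqrt n$.* The second derivative of $\ell(F_z)$ is at least $-n/4$. Since $\hat F$ maximizes $\ell$ up to $1$, it follows that
$$|S_{\hat F}(t)|\le\sqrt{n/2}\quad\text{for all }t.\tag{A.5}$$

Under the prior, $y=\operatorname{logit}F(t)$ is independent of the conditional laws of $F$ on the two sides of $t$. Its density is proportional to $e^{n_0F_0(t)y}(1+e^y)^{-n_0}$. Changing $y$ moves $F$ along the path $F_z$.

Under $\Pi$ or $Q$, given these two conditional laws, $y$ has a density $e^{\Psi}$ with $\Psi''\ge-Cn$. For $Q$ this uses $\hat F\in\mathcal C$. The derivative $\Psi'$ differs from $S_F(t)$, respectively $S^Q_F(t)$, by at most $n_0$. For every real $z$,
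$$1=\int e^{\Psi(y+z)}dy\ge e^{-Cnz^2/2}\,E\,e^{z\Psi'(y)} .$$
So the scores are sub-Gaussian with variance factor $Cn$, uniformly in $t$. Jensen's inequality in $t$ gives
$$\int\exp\Big\{\frac cn\Big(\int_0^\tau|S_F(t)|\,dt\Big)^2\Big\}\,d\Pi\le2,\tag{A.6}$$
and the same bound for $S^Q_F$ under $Q$.

*Step 2: linearization.* On one-sided intervals, $s_{F,G,t}$ is a bounded monotone function of the endpoint. On two-sided intervals it is Lipschitz in the values of $F$ and $G$ at $L$ and $R$, and in the scalar $F(t)$. By (T1) and (T2),
$$\sup_{F,G\in\mathcal C,\ t}|(P_n-P)s_{F,G,t}|\le\xi_nn^{-1/2}.\tag{A.7}$$

Define
$$q(u,v)=\frac{g_2(u,v)+g_2(v,u)}{|F_*(v)-F_*(u)|},\qquad K\delta(u)=\int_0^\tau q(u,v)\delta(v)\,dv,$$
$$D(u)=\frac{g_0(u)}{F_*(u)}+\frac{g_1(u)}{1-F_*(u)}+\int_0^\tau q(u,v)\,dv .$$
The kernel $q$ is symmetric, vanishes near the diagonal, and is as smooth as $g_2$ is assumed to be in H3. We claim that
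$$\int_0^\tau\big|Ps_{F,G,t}+\langle\Gamma_t,D\delta_F-K\delta_G\rangle\big|\,dt\le C\big(\|\delta_F\|^2+\|\delta_G\|^2\big).\tag{A.8}$$

Write $\delta=\delta_F$ and $s=s_{F,G,t}$. For two-sided $I$, expand the denominators and use $|\Gamma^F_t(u)-\Gamma_t(u)|\le2|\delta(t)|+2|\delta(u)|$. This gives
$$F_*(I)s=\Gamma^F_t(I)-\frac{\Gamma_t(R)\{\delta(R)-\delta_G(L)\}+\Gamma_t(L)\{\delta(L)-\delta_G(R)\}}{F_*(I)}+\text{error}.$$
The error is at most $C\{\delta(t)^2+\delta(L)^2+\delta(R)^2+\delta_G(L)^2+\delta_G(R)^2\}$.

For one-sided $I$ we have exactly $F_*(I)s=\Gamma^F_t(I)-\delta(I)s$. If $I=(-\infty,r]$, then
$$\Big|s-\frac{\Gamma_t(I)}{F_*(I)}\Big|\le|\delta(t)|+\mathbb 1_{\{t<r\}}\frac{|\delta(t)|+|\delta(r)|}{F_*(r)} .$$
Multiply by $|\delta(r)|$ and integrate over $t$ and $r$. Since $F_*(r)\ge cr$, Hardy's inequality bounds the result by $C\|\delta\|^2$. Intervals $(l,\infty)$ are symmetric.

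Now integrate against $g$. The terms $\Gamma_t^F(I)$ cancel by (2.3), and the linear terms add up to $-\langle\Gamma_t,D\delta_F-K\delta_G\rangle$. This proves (A.8).

*Step 3: inversion.* If $\zeta\in C^2[0,\tau]$ vanishes at $0$ and $\tau$, Green's formula gives
$$\zeta(u)=-\int_0^\tau\Gamma_t(u)\,(\zeta'/f_*)'(t)\,dt .$$
Combine this with (A.7), (A.8) and $\varepsilon_n^2=o(n^{-1/2})$. For all $F,G\in\mathcal B$,
$$|\langle\zeta,D\delta_F-K\delta_G\rangle|\le C\|\zeta\|_{C^2}\Big(\int_0^\tau|P_ns_{F,G,t}|\,dt+\xi_nn^{-1/2}\Big).\tag{A.9}$$

By H2 and H3, $F_*(1-F_*)D$ is $C^2$ and positive on $[0,\tau]$. So $1/D$ is $C^2$ and vanishes at both ends. The operator $K$ maps bounded functions continuously into $C^2$. Since $g_0+g_1\ge c$, the map $\zeta\mapsto K\zeta/D$ is a strict contraction in the supremum norm.

Hence for every $\psi\in C^2$ the equation $\zeta=(\psi+K\zeta)/D$ has a solution. It vanishes at both ends and satisfies $\|\zeta\|_{C^2}\le C\|\psi\|_{C^2}$. By the symmetry of $K$, $\langle\psi,\delta_F\rangle=\langle\zeta,D\delta_F-K\delta_F\rangle$. Thus (A.9) with $G=F$ gives
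$$\|\delta_F\|_*\le\frac Cn\int_0^\tau|S_F(t)|\,dt+\xi_nn^{-1/2}.$$
With (A.5) and (A.6), this proves the claims for $\hat F$ and $\Pi$.

For $Q$, take $\zeta=\psi/D$ and $G=\hat F$ in (A.9). Since $|\langle\zeta,K\delta_{\hat F}\rangle|\le C\|\psi\|_{C^2}\|\delta_{\hat F}\|_*$, we obtain
$$\|\delta_F\|_*\le\frac Cn\int_0^\tau|S^Q_F(t)|\,dt+C\|\delta_{\hat F}\|_*+\xi_nn^{-1/2}.$$
The version of (A.6) for $Q$ completes the proof. ∎

### A.4 Proof of Proposition 3.3

For a two-sided interval $I$ with $\pi=F_*(I)$, and for $|x|,|y|\le b/8$, put
$$\chi_I(x,y)=\log\frac{(\pi+y-x)\,\pi}{(\pi-x)(\pi+y)}=\int_0^x\!\!\int_0^y\frac{dy'\,dx'}{(\pi+y'-x')^2}.$$
Let $\chi_{F,G}(I)=\chi_I(\delta_F(L),\delta_G(R))$ on two-sided intervals, and $0$ otherwise. Put $X(F,G)=nP_n\chi_{F,G}$.

For $F,\hat F\in\mathcal C$, the one-sided terms of $W$ vanish. Each two-sided term is a mixed second difference of the logarithm, so
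$$W(F)=X(F,F)+X(\hat F,\hat F)-X(F,\hat F)-X(\hat F,F).\tag{A.10}$$
We bound $X(F,G)$ uniformly over $F,G\in\mathcal B$.

*The mean.* The integral formula gives
$$\chi_I(x,y)=\frac{xy}{\pi^2}-\frac{xy^2}{\pi^2(\pi+y)}+\frac{x^2y}{\pi^2(\pi-x)}+O(x^2y^2).$$
Substitute $x=\delta_F(u)$ and $y=\delta_G(v)$, and integrate against $\pi\,g_2(u,v)\,du\,dv$.

The kernel $g_2/\pi$ has bounded derivatives up to order two in each variable. So the first term is at most $C\|\delta_F\|_*\|\delta_G\|_*$ in absolute value.

In the second term, fix $v$. The function $u\mapsto g_2/(\pi(\pi+y))$ has bounded $C^2$ norm, so this term is at most $C\|\delta_F\|_*\|\delta_G\|^2$. The third term is symmetric, and the remainder is at most $C\|\delta_F\|^2\|\delta_G\|^2$.

Since $n\varepsilon_n^4\to0$, we obtain
$$n|P\chi_{F,G}|\le Cn\big(\|\delta_F\|_*^2+\|\delta_G\|_*^2\big)+C .\tag{A.11}$$

*The fluctuation.* We have $|\chi_I(x,y)|\le C|xy|$, and $(L,R)$ has a bounded density on two-sided intervals. With Lemma 2.1, this gives
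$$P\chi_{F,G}^2\le C\varepsilon_n^4,\qquad|\chi_{F,G}|\le C\varepsilon_n^{4/3}.$$

For $r\le C\varepsilon_n$, use (T1) to cover $\{\delta_F:F\in\mathcal B\}$ by $e^{C/r}$ brackets of $L^2$ size $r$, clipped to $[-b/8,b/8]$. Each bracket has an envelope of $L^2$ norm at most $C\varepsilon_n$. Moreover,
$$|\chi_I(x,y)-\chi_I(x',y')|\le C|x-x'|\max(|y|,|y'|)+C|y-y'|\max(|x|,|x'|).$$
Using the bounded joint density again, each pair of brackets gives a bracket for $\chi_{F,G}$ of $L^2(P)$ size $Cr\varepsilon_n$. The entropy at scale $\rho\le C\varepsilon_n^2$ is therefore at most $C\varepsilon_n/\rho$.

Apply (T2) with $\sigma=C\varepsilon_n^2$, $A=C\varepsilon_n^{4/3}$ and $J\le C\varepsilon_n^{3/2}$. The ratio $AJ/(\sigma^2\sqrt n)$ is of order at most $\varepsilon_n^{-7/6}n^{-1/2}$, which tends to zero. Hence
$$E\sup_{F,G\in\mathcal B}n|(P_n-P)\chi_{F,G}|\le C\sqrt{n\varepsilon_n^3}=C\sqrt{\log n}.\tag{A.12}$$

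The proposition follows from (A.10), (A.11), (A.12) and $n\|\delta_{\hat F}\|_*^2\le\xi_n$. ∎

### A.5 Proof of Theorem 4.1

*The pilot.* We recall an argument of Csiszár and Tusnády (1984). Let $p^*$ maximize $\ell$, and let
$$p_j^{(k+1)}=p^{(k)}_j\,\frac1n\sum_{i:\,B_j\subset I_i}\frac1{p^{(k)}(I_i)}$$
be the self-consistency iteration. Whenever $p_j^*>0$, we have $n^{-1}\sum_{i:B_j\subset I_i}1/p^*(I_i)=1$. Jensen's inequality then gives
$$\sum_jp_j^*\log\frac{p_j^{(k+1)}}{p_j^{(k)}}\ge\frac{\ell(p^*)-\ell(p^{(k)})}n .$$
From the uniform start, the left sides sum to at most $\log(m+1)$. Also $\ell(p^{(k)})$ is nondecreasing. After $k$ iterations the gap is thus at most $n\log(m+1)/k$, so step 1 gives an admissible $\hat F$.

*The cost.* With cumulative sums, each iteration of step 1 takes $O(n)$ operations. Tabulating all $c_j$ and $u_j$ takes $O(nN)$.

Each stage of step 2 is a convolution of length $N+1$, which takes $O(N\log N)$ operations by the fast Fourier transform. Step 2 therefore costs $O(n^3\log n)$. Direct summation would cost $O(n^5)$.

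In step 3, sequential inversion draws $k_j$ in $O(k_j+1)$ operations, for a total of $O(N+m)$. Step 4 and the weight (4.2) cost $O(n^2)$.

*The error.* Let $r=d\tilde\Pi/d\tilde Q$, and let $r_1,\dots,r_M$ be its values at the $M$ proposals. These are independent with mean one. By exchangeability and Jensen's inequality, for any event $A$,
$$\Pi_M(A)=M\,E\Big[\mathbb 1_A(F_{(1)})\frac{r_1}{r_1+\dots+r_M}\Big]\ge\int_A\frac M{r+M-1}\,d\tilde\Pi,$$
where $F_{(1)}$ is the first proposal. Therefore
$$\sup_A|\Pi_M(A)-\Pi(A)|\le\int\min(1,r/M)\,d\tilde\Pi\le\Pi(\mathcal B^c)+M^{-\kappa}\int_{\{F\in\mathcal B\}}r^\kappa\,d\tilde\Pi .\tag{A.13}$$
The first inequality also shows convergence as $M\to\infty$ for any fixed data set.

By (3.2) and (4.1),
$$r=Z\,\frac{d\Pi}{dQ}(F)\,e^{\Lambda(F)-\Lambda(\tilde F)},\qquad Z=\int E\big[e^{\Lambda(\tilde F)-\Lambda(F)}\mid F\big]\,Q(dF),$$
where the conditional expectation refers to multinomial sampling.

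The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) states that $\sup_t|\tilde F(t)-F(t)|$ exceeds $x$ with probability at most $2e^{-2Nx^2}$. Since $N=n^2$, (A.1) gives, whenever $\hat F\in\mathcal C$,
$$E\big[e^{|\Lambda(\tilde F)-\Lambda(F)|}\mid F\big]\le C\qquad\text{for every }F .$$
Thus $Z\le C$, and
$$\int_{\{F\in\mathcal B\}}r^\kappa\,d\tilde\Pi\le C\int_{\mathcal B}\Big(\frac{d\Pi}{dQ}\Big)^\kappa d\Pi .$$
Theorem 3.1 and (A.13) now give (4.4). ∎
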